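# Born-dead local minima in the Legendre approximation of ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing ReLU by its Legendre approximation of degree $d$ turns training into a polynomial problem, whose isolated solutions can be computed by homotopy continuation. Chen, Hao and He proposed this as a route to all the local minima of a ReLU network. We study what it delivers as $d\to\infty$. Fix a fully connected architecture with scalar output and the unregularized squared loss. Take any data set with at least as many samples as parameters, inputs in general position, and nonconstant labels. We prove that the polynomial loss has $\Theta(d^E)$ nondegenerate real local minima, where $E$ is explicit and $d^E$ is the order of the linear product bound for complex critical points. For any prescribed accuracy, a fixed positive fraction of these minima fit the data to that accuracy, while the ReLU network with the same weights is born dead. The minima we construct have weights of order $d^2$. With two or more hidden layers, the fraction of nondegenerate minima at which the hidden pre-activations of the two networks agree up to $o(1)$ tends to zero. In the other direction, every ReLU local minimum satisfying an explicit regularity condition is approached, up to rescaling, by local minima of the polynomial loss.

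**Highlights**

- For a fixed architecture and data as above, real local minima attain the linear product bound up to a factor independent of the degree.
- A positive fraction of them are born dead, however large the degree.
- Regular ReLU minima are recovered, but the polynomial loss ranks dead minima ahead of them.

**Keywords:** linear product structure; dying ReLU; Legendre approximation; local minima

## 1. Introduction

The initial weights of a deep network can decide whether it trains at all. The usual initializations control the variance of the signal from layer to layer [2, 3]. A deep and narrow ReLU network initialized in this way is nevertheless likely to be *born dead*, that is, constant on its input domain [4, 5].

Chen, Hao and He [1] approached initialization through numerical algebraic geometry. They replace ReLU by its Legendre projection, solve small polynomial systems by homotopy continuation, and insert the solutions into the ReLU network. The linear product structure (LPS) of these systems motivates their random initialization and their claim that all local minima can be found. They compute with degrees 2 and 4 and identify the number of paths as the obstacle. It is natural to ask how well the polynomial approach would work if computation were free and the degree arbitrarily large.

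Earlier counts do not answer this question. Liao and Poggio [6] also replaced ReLU by a polynomial and used Bézout's theorem to discuss the zeros of the loss. Upper bounds on complex critical points are known for deep linear networks [7, 8] and polynomial convolutional networks [9]. Such bounds do not say how many critical points are real or are minima. In the largest computation of [1], 27,283,365 paths gave 129 real solutions. Exponentially many local minima are known for a single neuron on specially constructed data [10]. Exponentially many critical points are known for shallow quadratic networks under suitable input distributions [11]. We know of no earlier lower bound on real local minima that matches the order of the complex count for deep polynomial networks.

The main contribution of this paper is such a lower bound for the activation of [1], for every fixed architecture and under mild conditions on the data (Theorem 3.1). It is attained by minima that are born dead as ReLU networks. We then show that regular ReLU minima are recovered (Theorem 4.1). With at least two hidden layers, however, the two networks agree at only a vanishing fraction of the nondegenerate minima (Theorem 4.2).

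Several ingredients come from earlier work. The pointwise behavior of Legendre projections of nonsmooth functions is well understood [12–14], and we claim no novelty for the estimates in Section 2. Fitting arbitrary values by winding around a torus is a classical idea, used for example in [15]. Here we need a volume estimate for the winding, with a different scale in each layer. Theorem 4.2 uses Khovanskii's theory [16] and Warren's cell counting [17], which were applied to networks in [18], together with the layer-by-layer counting of [19].

## 2. Problem setup and the error of the Legendre approximation

Let $\sigma(z)=\max(z,0)$. Fix $n\ge2$ and widths $m_0,\dots,m_{n-1}\ge1$, $m_n=1$. The network is
$$f^0=x,\qquad z^\ell=W^\ell f^{\ell-1}+b^\ell,\qquad f^\ell=\sigma(z^\ell),\qquad y(x;\theta)=z^n,$$
with $\theta=\{W^\ell,b^\ell\}_{\ell=1}^n$ and $x$ in a bounded cube $\Omega\subset\mathbb R^{m_0}$. Layer $\ell$ has $M_\ell=m_\ell(m_{\ell-1}+1)$ parameters. We put
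$$M=\sum_{\ell=1}^{n}M_\ell,\qquad U=\sum_{\ell=1}^{n-1}m_\ell,\qquad H=\sum_{\ell=1}^{n-1}M_\ell,\qquad E=\sum_{\ell=1}^{n-1}(n-\ell)M_\ell .$$
Thus there are $U$ hidden neurons with $H$ incoming parameters, and $E>H$ exactly when $n\ge3$.

Let $L_k$ be the Legendre polynomials, and let $p_d=\sum_{k\le d}\alpha_kL_k$ be the projection of $\sigma$ in $L^2([-1,1])$. Since $\alpha_k=0$ for odd $k\ge3$, **we always take $d\ge 2$ even**. A tilde marks the quantities of the network with $p_d$ in place of $\sigma$. For samples $(x_i,y_i)\in\Omega\times\mathbb R$, the two losses are
$$\mathcal L(\theta)=\frac1N\sum_{i=1}^N\big(y(x_i;\theta)-y_i\big)^2,\qquad \mathcal L_d(\theta)=\frac1N\sum_{i=1}^N\big(\tilde y(x_i;\theta)-y_i\big)^2 .$$
We write $z_{vi}$ and $f_{vi}$ for the pre-activation and activation of the hidden neuron $v$ at $x_i$. A local minimum is *nondegenerate* if its Hessian is positive definite. Our condition on the data is the following.

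**(D)** $N\ge M$, any $m_0+1$ of the inputs are affinely independent, and the labels are not all equal.

The results depend on the shape of the error $p_d-\sigma$. To describe it, set
$$\nu=d+\tfrac32,\qquad \varphi(z)=\nu\arccos z-\tfrac\pi4,\qquad \omega(z)=-(1-z^2)^{-1/2},\qquad A(z)=z^{-1}(1-z^2)^{-1/4},$$
$$c_d=-\frac{L_d(0)}{2(d+2)},\qquad \gamma_d=c_d\sqrt{\frac2{\pi\nu}},\qquad g_d=\frac{p_d}{\gamma_d}.$$
Since $|L_d(0)|=2^{-d}\binom d{d/2}$, we have $|c_d|\asymp d^{-3/2}$ and $|\gamma_d|\asymp d^{-2}$.

**Theorem 2.1.**

(a) $zp_d'(z)-p_d(z)=c_dL_{d+1}'(z)$.

(b) For $k=0,1,2$, uniformly on compact subsets of $(-1,0)$,
$$\nu^{-k}g_d^{(k)}(z)=A(z)\,\omega(z)^k\cos\big(\varphi(z)+\tfrac{k\pi}2\big)+O(1/d).$$

(c) $|p_d-\sigma|\le C/d$ on $[-1,1]$ and $|p_d'|\le C$ on $[-\frac12,\frac12]$, with an absolute constant $C$. On compact subsets of $(-1,1)\setminus\{0\}$, we have $p_d-\sigma=O(d^{-2})$ and $p_d'-\sigma'=O(1/d)$.

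*Proof.* This is proved in Appendix A.1. ∎

Where ReLU is zero, $p_d$ is therefore a wave of amplitude about $d^{-2}$ and frequency about $d$. The weights of the next layer can amplify it.

## 3. Linear product structure and the number of local minima

The polynomial $\tilde y(x_i;\theta)$ has degree at most $d^{n-\ell}$ in the parameters of layer $\ell$. Group the variables by layer. By the multihomogeneous Bézout theorem [20], the number of isolated complex solutions of $\nabla\mathcal L_d=0$ is at most the coefficient of $\prod_\ell t_\ell^{M_\ell}$ in $(\sum_\ell 2d^{n-\ell}t_\ell)^M$. This coefficient is
$$\frac{2^M\,M!}{M_1!\cdots M_n!}\;d^{E}. \tag{1}$$
It is the number of paths of the corresponding linear product homotopy. If $N=M$, the same bound without the factor $2^M$ applies to the system $\tilde y(x_i;\theta)=y_i$ considered in [1].

**Theorem 3.1 (Born-dead minima).** Assume (D) and let $\eta>0$. There are $c>0$ and $d_0$ such that, for every even $d\ge d_0$, the loss $\mathcal L_d$ has at least $c\,d^E$ nondegenerate real local minima $\theta$ with the following properties.

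1. $\mathcal L_d(\theta)<\eta$. If $N=M$, then $\theta$ is a nonsingular solution of $\tilde y(x_i;\theta)=y_i$, $i=1,\dots,N$.
2. For every $x\in\Omega$, all hidden pre-activations of both networks lie in $[-\frac34,-\frac14]$. In particular, every hidden neuron of the ReLU network is dead on $\Omega$.

Together with (1), this shows that $\mathcal L_d$ has $\Theta(d^E)$ nondegenerate real local minima.

*Proof.* This is proved in Appendix A.2. ∎

**Remark 3.1.**

- **Optimality.** A solver that lists all isolated solutions must return at least a constant multiple of (1). No start system can improve the exponent $E$. This remains true if only real local minima with pre-activations in $[-1,1]$ are wanted.
- **The exponent.** Each hidden layer multiplies frequencies by about $d$. The loss therefore oscillates on the scale $d^{-(n-\ell)}$ in each normalized parameter of layer $\ell$. We show that a positive fraction of the boxes with these side lengths contain a minimum.
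- **Scope.** The constants depend on the architecture, $\Omega$, the data and $\eta$, and are not explicit. The weights beyond the first layer have order $d^2$. The theorem does not address a fixed norm constraint or fixed weight decay.
- **The choice of approximation matters.** Let $k_d(t)\propto(1-t^2)^{d/2-1}$ have integral one on $[-1,1]$, and let $q_d(z)=\int_{-1}^z(z-t)k_d(t)\,dt$. This polynomial has degree $d$. On $[-1,1]$ it equals $\int_{-1}^1\sigma(z-t)k_d(t)\,dt$, so $|q_d-\sigma|\le(\int_{-1}^1 t^2k_d)^{1/2}=(d+1)^{-1/2}$ there. With this slower approximation, the number of isolated real critical points is bounded independently of $d$ (end of Appendix A.4).

## 4. Theoretical analysis of the transfer to the ReLU network

For $\lambda\in(0,\infty)^U$, the *rescaling* $\lambda\cdot\theta$ multiplies the incoming weights and bias of each hidden neuron $v$ by $\lambda_v$, and divides its outgoing weights by $\lambda_v$. It multiplies $z_{vi}$ by $\lambda_v$ and preserves $\mathcal L$. A ReLU minimum is therefore not strict. Uniform convergence alone does not give a nearby minimum of $\mathcal L_d$, because $\mathcal L_d$ could decrease along the whole orbit. The oscillation of $p_d$ prevents this under the following conditions.

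We call a local minimum $\theta^*$ of $\mathcal L$ *regular* if:

- **(R1)** Near $\theta^*$, every point that is not a rescaling of $\theta^*$ has strictly larger loss.
- **(R2)** For each hidden neuron $v$, exactly one sample $i(v)$ maximizes $|z_{vi}|$. No hidden pre-activation vanishes at this sample, and the backpropagated error $\delta_v=\partial\mathcal L/\partial f_{v,i(v)}$ is nonzero.

Other samples may lie on kinks. Both conditions are invariant under rescaling, and (R2) implies $\mathcal L(\theta^*)>0$.

**Theorem 4.1 (Regular minima are recovered).** Let $\theta^*$ be a regular local minimum of $\mathcal L$. There are $c>0$ and a compact set of rescalings of $\theta^*$ such that, as $d\to\infty$, at least $c\,d^U$ local minima of $\mathcal L_d$ lie within distance $o(1)$ of this set.

*Proof.* This is proved in Appendix A.3. ∎

We measure the disagreement of the two networks by
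$$\Delta(\theta)=\max_{v,i}|\tilde z_{vi}(\theta)-z_{vi}(\theta)|,$$
where $v$ runs over the hidden neurons.

**Theorem 4.2 (Few minima transfer).** For any data, any even $d\ge2$ and any $0<\varepsilon\le1$, the number of isolated real critical points of $\mathcal L_d$ with $\Delta(\theta)\le\varepsilon$ is at most
$$C\big(\sqrt\varepsilon+1/d\big)^{E-H}d^E,$$
where $C$ depends only on the architecture and $N$. Consequently, if $n\ge3$, (D) holds and $\varepsilon_d\to0$, the fraction of nondegenerate local minima with $\Delta(\theta)\le\varepsilon_d$ tends to zero.

*Proof.* The bound is proved in Appendix A.4. The consequence follows from it and Theorem 3.1. ∎

**Remark 4.1.** Theorem 4.1 is a rigorous version of the claim of [1] about all local minima, restricted to regular minima and large degree. The polynomial loss at the recovered minima tends to $\mathcal L(\theta^*)>0$. Under (D), Theorem 3.1 with $\eta<\mathcal L(\theta^*)$ therefore gives order $d^E$ born-dead minima with smaller polynomial loss.

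The approximation estimate controls the transfer when the parameters are bounded by some $R$ and all $\tilde z_{vi}$ lie in $[-1,1]$. In that case Theorem 2.1(c) gives $\Delta\le C_R/d$ by induction on the layers. For $n\ge3$ and under (D), such points form a fraction $O(d^{-(E-H)/2})$ of the nondegenerate minima.

## 5. Examples

**One neuron.** Take $n=2$, $m_0=m_1=1$, inputs $-1,1,2,3$ and labels $0,2,0,4$. Near the network $y=\sigma(x)$, training is a full-rank linear least squares problem in $(W^2W^1,W^2b^1,b^2)$. The residual $(0,-1,2,-1)$ satisfies its normal equations, so this network is a regular local minimum. At least $c\,d$ polynomial minima approach its orbit. No single ReLU neuron fits these labels, because they are not monotone. Yet for large $d$ the polynomial system has $\Theta(d^2)$ nonsingular real solutions that are born dead.

**The network of [1].** One experiment in [1] uses ten hidden layers of width 2 and 100 sample points on a line. Here $M=61$, $U=20$, $H=58$ and $E=310$. For distinct points and nonconstant labels, (D) holds, and there are $\Theta(d^{310})$ nondegenerate born-dead minima.

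**Degree two.** The degree used to derive the LPS variances has a more elementary defect. We have
$$p_2(z)=\tfrac{15}{32}\big(z+\tfrac8{15}\big)^2-\tfrac{19}{480}.$$
Replace $z^1$ by $-\frac8{15}+\mu(z^1+\frac8{15})$ with $\mu>0$. This changes $\tilde f^1$ by an invertible affine map, which the second layer can undo. For small $\mu$, the first ReLU layer is dead on $\Omega$. Thus every $\theta$ is joined to a born-dead parameter by a curve along which the function $\tilde y$ does not change.

## 6. Conclusion

Raising the degree of the Legendre approximation recovers the regular local minima of a ReLU network. Under (D), it also creates as many born-dead minima as the linear product bound allows, up to a constant. Both effects come from the oscillation of the approximation error. Faster path tracking cannot remove the dead minima, since they are genuine solutions of the polynomial problem. It remains open to find explicit values of $c$ and $d_0$, and to determine the best approximation rate compatible with a bounded number of isolated real critical points.

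## Appendix

### A.1. Proof of Theorem 2.1

Write $L=L_{d+1}$. Its $k$-th derivative is a multiple of the Jacobi polynomial $P^{(k,k)}_{d+1-k}$. For fixed $k$, Darboux's formula [21, Theorem 8.21.8] gives
$$L^{(k)}(z)=\sqrt{\tfrac2{\pi\nu}}\;\nu^k\Big[(1-z^2)^{-1/4}\omega(z)^k\cos\big(\varphi(z)+\tfrac{k\pi}2\big)+O(1/d)\Big], \tag{2}$$
uniformly on compact subsets of $(-1,1)$. On $(-1,1)$ we also use $|L_k|\le1$ and Bernstein's inequality $|L_k(z)|\le k^{-1/2}(1-z^2)^{-1/4}$ [21, Theorem 7.3.3]. For even $k\ge2$, [1, Theorem 2.1] gives
$$\alpha_k=-\frac{(2k+1)L_k(0)}{2(k-1)(k+2)}=O(k^{-3/2}).$$

**(a)** The error $e=p_d-\sigma$ is even and orthogonal to all polynomials $q$ of degree at most $d$. Since $z\sigma'=\sigma$, integration by parts gives
$$\int_{-1}^1(zp_d'-p_d)q=\int_{-1}^1(ze'-e)q=e(1)\big(q(1)+q(-1)\big)=e(1)\int_{-1}^1L'q .$$
Hence $zp_d'-p_d=e(1)L'$. Comparing leading coefficients gives $e(1)=(d-1)\alpha_d/(2d+1)=c_d$. In particular, $p_d(-1)=c_d$.

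**(b)** By (a), $(p_d/z)'=c_dL'/z^2$. Integrating by parts from $-1$ gives
$$p_d(z)=c_d\Big(\frac{L(z)}z+2z\int_{-1}^z\frac{L(t)}{t^3}\,dt\Big),\qquad -1\le z<0. \tag{3}$$
The primitive $\int_{-1}^tL=(L_{d+2}(t)-L_d(t))/(2d+3)$ is $O(d^{-3/2}(1-t^2)^{-1/4})$. Another integration by parts shows that the integral in (3) is $O(d^{-3/2})$ on compact subsets of $(-1,0)$. With (2), this proves the case $k=0$. The cases $k=1,2$ follow from (2) and
$$p_d'=(p_d+c_dL')/z,\qquad p_d''=c_dL''/z. \tag{4}$$

**(c)** On $[-1,-\frac12]$, formula (3) gives $|e|\le C|c_d|$. The same holds on $[\frac12,1]$ because $e$ is even. On $[-\frac12,\frac12]$,
$$|e|\le\sum_{k>d}|\alpha_kL_k|\le C\sum_{k>d}k^{-2}\le C/d.$$
For $1/d\le|z|\le\frac12$, formulas (2) and (4) now give $|p_d'|\le C$. For $|z|\le1/d$, since $L''(0)=0$, they give
$$|p_d''|\le|c_d|\max_{[-1/2,1/2]}|L'''|\le Cd,$$
so $p_d'$ is bounded there too. The last two estimates follow from (b) and the evenness of $e$. ∎

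### A.2. Proof of Theorem 3.1

**Notation.** Put $V^1=W^1$ and $V^\ell=\gamma_dW^\ell$ for $\ell\ge2$. The polynomial network becomes
$$h^0=x,\qquad \tilde z^\ell=V^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=g_d(\tilde z^\ell).$$
On $I=[-\frac34,-\frac14]$ we have $1<|A|<5$, and hence $|g_d|\le6$ for large $d$.

Let $\vartheta=(V^\ell,b^\ell)_{\ell<n}\in\mathbb R^H$. Let $B$ be the open box defined by $0<V^\ell_{jk}<\tau$ and $|b^\ell_j+\frac12|<\tau$. Choose $\tau$ so small that, for $\vartheta\in B$, the first affine map sends $\Omega$ into $I^{m_1}$, and each later hidden affine map sends $[-6,6]^{m_{\ell-1}}$ into $I^{m_\ell}$.

Property 2 then holds whenever $\vartheta\in B$. For the polynomial network this follows by induction. For the ReLU network, $f^1=0$, and successively $z^\ell=b^\ell\in I^{m_\ell}$ for $2\le\ell<n$.

Fix $\vartheta^*\in B$. As reference output parameters take $V^n=a=(a_0,\dots,a_0)$ and $b^n=0$, with $a_0>\max_i|y_i|$.

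**Step 1: A model with free phases.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Given phases $\phi=(\phi^\ell_i)\in\mathbb T^{UN}$, use the weights $\vartheta^*$ to define, coordinatewise,
$$\hat h^0_i=x_i,\qquad \hat z_i^\ell=V^\ell\hat h_i^{\ell-1}+b^\ell,$$
$$\hat h^\ell_i=A(\hat z^\ell_i)\cos\phi^\ell_i,\qquad \hat s^\ell_i=-A(\hat z^\ell_i)\,\omega(\hat z^\ell_i)\sin\phi^\ell_i .$$
For $u=(u^1,\dots,u^n)\in\mathbb R^M$, with $u^\ell\in\mathbb R^{m_\ell\times(m_{\ell-1}+1)}$, define the linear maps
$$\zeta^1_i=u^1(x_i,1),\qquad \zeta_i^{\ell+1}=u^{\ell+1}(\hat h_i^{\ell},1)+V^{\ell+1}(\hat s_i^{\ell}\odot\zeta_i^{\ell}),\qquad Ju=(\zeta^n_i)_{i\le N}, \tag{5}$$
where $\odot$ is the coordinatewise product.

**Lemma A.1.** There is $\phi^*$ such that:

(i) $a\hat h_i^{n-1}=y_i$ for all $i$;

(ii) $J$ is injective;

(iii) for each $0\le\ell\le n-2$, the vectors $\hat h^\ell_1,\dots,\hat h^\ell_N$ are distinct.

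*Proof.* Since $|A|>1$ on $I$, we can choose the phases so that the hidden coordinates $\hat h$ take any prescribed values in $(-1,1)$. We can also prescribe the sign of every $\hat s$ without changing any $\hat h$. Its magnitude $|\omega(\hat z)|\sqrt{A(\hat z)^2-\hat h^2}$ is positive. These choices are made independently for different samples.

Let $\mathcal R_i$ be the set of linear forms $u\mapsto\zeta_i^n$ obtained from such choices with $a\hat h_i^{n-1}=y_i$. It is nonempty because $|y_i|<a_0$.

Expand (5) as a sum over paths from a neuron $v$ to the output, including the trivial path at the output. If $v$ is in layer $\ell$ and $u_v$ is its row of $u^\ell$, the path contributes
$$u_v\cdot(\hat h_i^{\ell-1},1)\;\times\prod(\text{weights on the path})\times\prod(\hat s\text{ at its hidden neurons}).$$
The weights are positive. Different paths have different sets of hidden neurons, so their terms are multiplied by different characters of the group of sign choices. Averaging against one character isolates one path. Hence each form $u\mapsto u_v\cdot(\hat h_i^{\ell-1},1)$ lies in $\operatorname{span}\mathcal R_i$.

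Varying the $\hat h$, we find that $\operatorname{span}\mathcal R_i$ contains:

- the form $u\mapsto u_v\cdot(x_i,1)$, for each $v$ in the first layer;
- every linear form in $u^\ell$, for $2\le\ell\le n-1$;
- the form $u\mapsto u^n\cdot w$, for every $w$ in the hyperplane $\Pi_i=\{(h,t):ah=y_it\}\subset\mathbb R^{M_n}$.

We next choose $M$ independent forms from the spans of $M$ different samples. Number the samples so that $y_1\ne y_{M_n}$, and pick $w_1\in\Pi_1\setminus\Pi_{M_n}$. For $1<k<M_n$, pick $w_k\in\Pi_k$ outside the span of its predecessors, which is possible by dimension. These $M_n-1$ vectors span a hyperplane different from $\Pi_{M_n}$. Some $w_{M_n}\in\Pi_{M_n}$ therefore completes a basis for the output layer.

Assign $m_0+1$ new samples to each first-layer neuron. By (D), they give a basis of the forms in its parameters. Finally, assign one new sample to each remaining parameter. In total we have used $M\le N$ samples.

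The determinant is multilinear in its rows. It is nonzero for some rows taken from the spans, so it is nonzero for some rows taken from the sets $\mathcal R_i$ themselves. For the unused samples, make any choice satisfying (i). This gives (i) and (ii).

Property (iii) holds for $\ell=0$ by (D). For $1\le\ell\le n-2$, it follows after a small perturbation of the $\hat h^\ell_i$. Keeping the signs and the $\hat h^{n-1}_i$ fixed preserves (i) and (ii). ∎

From now on, hatted quantities refer to $\phi^*$.

**Step 2: The actual phases are often close to $\phi^*$.**

**Lemma A.2.** Let $K$ be a compact set of $N$-tuples of distinct points of $\mathbb R^m$. Let $(w,b)$ be uniform on a bounded open box $Q\subset\mathbb R^{m+1}$, and suppose $w\cdot h_i+b\in I$ for all $(w,b)\in Q$, $h\in K$ and $i$. Then, for every nonempty open $G\subset\mathbb T^N$,
$$\liminf_{d\to\infty}\ \inf_{h\in K}\ \mathbb P\big((\varphi(w\cdot h_i+b))_{i\le N}\in G\big)>0 .$$

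*Proof.* By compactness and the portmanteau theorem, it suffices to prove convergence to the uniform law along any sequence $h^{(d)}\to h$ in $K$. Fix $k\in\mathbb Z^N\setminus\{0\}$ and put
$$S_h(w,b)=\sum_{i:\,k_i\ne0}k_i\arccos(w\cdot h_i+b).$$
By Weyl's criterion, we need $\int_Q\exp(\mathrm i\nu S_{h^{(d)}})\to0$.

For almost every $w$, the numbers $w\cdot h_i$ are distinct. For such $w$, the function $\partial_bS_h$ is analytic on the maximal interval of $b$ where all the arguments in the sum lie in $(-1,1)$. Exactly one of its terms is unbounded at the right endpoint. It is therefore not identically zero, and $\partial_bS_h\ne0$ almost everywhere in $Q$.

Let $\chi$ be smooth with compact support in $Q\cap\{\partial_bS_h\ne0\}$. Integration by parts in $b$ gives $\int\chi\exp(\mathrm i\nu S_{h^{(d)}})=O(1/\nu)$. Such functions $\chi$ approximate $1_Q$ in $L^1$, which finishes the proof. ∎

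For $\vartheta\in B$, let $\Phi_d(\vartheta)=(\varphi(\tilde z_{vi}))_{v,i}\in\mathbb T^{UN}$. Let $\mathcal G_d(\epsilon)$ be the set of $\vartheta\in B$ for which every coordinate of $(\vartheta,\Phi_d(\vartheta))$ is within $\epsilon$ of the corresponding coordinate of $(\vartheta^*,\phi^*)$. We claim that, for every sufficiently small $\epsilon>0$,
$$\liminf_{d\to\infty}\operatorname{vol}\mathcal G_d(\epsilon)>0. \tag{6}$$

Draw $\vartheta$ uniformly from the $\epsilon$-cube around $\vartheta^*$, one layer at a time. Let $0\le\ell\le n-2$, and suppose that the phases of layers $1,\dots,\ell$ are within $\epsilon$ of their targets. By Theorem 2.1(b) and induction,
$$h^\ell(x_i)=\hat h^\ell_i+O(\epsilon+1/d).$$
By (iii), these vectors lie in a fixed compact set of distinct tuples for small $\epsilon$ and large $d$. The neurons of layer $\ell+1$ are conditionally independent. By Lemma A.2, each of them meets its $N$ phase targets with probability bounded below. Multiplying over the neurons and layers proves (6).

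**Step 3: Each point of $\mathcal G_d$ is close to a minimum.** Given $\vartheta$ and the reference output parameters, consider the perturbed parameters
$$(V^\ell,b^\ell)+\nu^{-(n-\ell)}u^\ell,\qquad \ell=1,\dots,n. \tag{7}$$
Let $F_d(u)\in\mathbb R^N$ be the resulting outputs of the polynomial network on the samples.

We claim that there are $\epsilon>0$ and $d_0$ such that, for $d\ge d_0$ and $\vartheta\in\mathcal G_d(\epsilon)$, some $u$ with $|u|<1$ gives a nondegenerate local minimum with properties 1 and 2. Arguing by contradiction, it suffices to find such a $u$ eventually along every sequence with $d\to\infty$ and $(\vartheta_d,\Phi_d(\vartheta_d))\to(\vartheta^*,\phi^*)$.

Fix such a sequence and a sample, whose index we suppress. Put
$$\zeta^\ell_d(u)=\nu^{n-\ell}\big(\tilde z^\ell(u)-\tilde z^\ell(0)\big).$$
We show that $\zeta_d^\ell\to\zeta^\ell$ in $C^2(\{|u|\le1\})$ for $\ell\le n-1$. For $\ell=1$ the two maps are equal.

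Suppose the convergence holds for some $\ell\le n-2$, and put $r=n-\ell\ge2$. For a coordinate $z$ of $\tilde z^\ell(0)$, let
$$G_d(t)=\nu^{r-1}\big(g_d(z+\nu^{-r}t)-g_d(z)\big).$$
We have $G_d(0)=0$. Theorem 2.1(b) gives $G_d'(0)\to\hat s$, and $G_d''=O(\nu^{1-r})$ on bounded sets. Thus $G_d(t)\to\hat st$ in $C^2$ on bounded sets. Applying these functions coordinatewise, we have the exact identities
$$h^\ell(u)=h^\ell(0)+\nu^{1-r}G_d(\zeta_d^\ell),\qquad \zeta_d^{\ell+1}=u^{\ell+1}(h^\ell(u),1)+V^{\ell+1}G_d(\zeta_d^\ell).$$
Since $h^\ell(0)\to\hat h^\ell$, comparison with (5) completes the induction.

In the last hidden layer, $\varphi(z+t/\nu)=\varphi(z)+\omega(z)t+O(1/d)$ for bounded $t$. By Theorem 2.1(b), the function $g_d(z+t/\nu)$ converges to $A(\hat z)\cos(\phi^*+\omega(\hat z)t)$ in $C^2$ on bounded sets. Hence $F_d\to F$ in $C^2(\{|u|\le1\})$, where
$$F_i(u)=\big((a,0)+u^n\big)\cdot\Big(A(\hat z_i^{n-1})\cos\big(\phi_i^{*,n-1}+\omega(\hat z_i^{n-1})\,\zeta_i^{n-1}(u)\big),\,1\Big).$$

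By Lemma A.1, $F_i(0)=y_i$ and $DF(0)=J$ is injective. The limiting loss $\frac1N\sum_i(F_i-y_i)^2$ therefore vanishes at $0$, with positive definite Hessian $\frac2NJ^TJ$. Choose a closed ball around $0$, of radius less than one, on which this loss is less than $\eta$, its Hessian is positive definite, and $DF$ is injective. The limiting loss is positive on the boundary of the ball.

By $C^2$ convergence, for large $d$ the loss of $F_d$ has an interior minimizer. At this point the loss is less than $\eta$, the Hessian is positive definite, and $DF_d$ is injective. If $N=M$, then $DF_d$ is invertible, so the vanishing of the gradient forces the residual to vanish.

The map $u\mapsto\theta$ is affine and invertible, so we have a nondegenerate minimum of $\mathcal L_d$ with property 1. Its hidden parameters tend to $\vartheta^*\in B$, which gives property 2. The claim follows.

**Step 4: Counting.** Take $\epsilon$ small enough for Steps 2 and 3. By (7), the points $\vartheta$ that lead to a given minimum lie in a box of volume
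$$\prod_{\ell<n}\big(2\nu^{-(n-\ell)}\big)^{M_\ell}=2^H\nu^{-E}.$$
These boxes cover $\mathcal G_d(\epsilon)$. By (6), there are at least $c\,d^E$ of them. ∎

### A.3. Proof of Theorem 4.1

**Coordinates.** Put $t_v(\theta)=|z_{v,i(v)}(\theta)|$, with the indices $i(v)$ determined by $\theta^*$. Let $\Sigma=\{\psi:t_v(\psi)=1\text{ for all }v\}$. After rescaling, we may assume $\theta^*\in\Sigma$. The map $(\lambda,\psi)\mapsto\lambda\cdot\psi$ is a homeomorphism from $(0,\infty)^U\times\Sigma$ onto the open set where all $t_v$ are positive.

Let $\Sigma_r=\{\psi\in\Sigma:|\psi-\theta^*|\le r\}$. By (R1) and (R2), we can choose $r,c_0>0$ and $\rho_0\in(0,1)$ such that:

- $\theta^*$ is the unique minimizer of $\mathcal L$ on the compact set $\Sigma_r$;
- on $\Sigma_r$, we have $|z_{vi}|\le\rho_0$ for $i\ne i(v)$, and no hidden pre-activation vanishes at any of the samples $i(v)$;
- for $\lambda\in[\frac12,1]^U$ and $\psi\in\Sigma_r$, each $\delta_v(\lambda\cdot\psi)$ has a fixed sign and magnitude at least $c_0$.

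Let $\frac12<\rho_1<\rho_2<1$, to be chosen below. Consider $\theta=\lambda\cdot\psi$ with $\lambda\in[\rho_1,\rho_2]^U$ and $\psi\in\Sigma_r$. The following estimates are uniform on this set.

By Theorem 2.1(c) and induction on the layers, $\tilde z_{vi}=z_{vi}+O(1/d)$ and $\mathcal L_d=\mathcal L+O(1/d)$. At the samples $i(v)$, all hidden pre-activations stay away from $0$ and $\pm1$. There the error is $O(d^{-2})$, so
$$|\tilde z_{v,i(v)}|=\lambda_v+O(d^{-2}). \tag{8}$$

Let $\tilde\delta_{vi}=\partial\mathcal L_d/\partial\tilde f_{vi}$. It is the $i$-th residual times a fixed polynomial in the weights and the values of $p_d'$ at that sample. Hence $\tilde\delta_{v,i(v)}=\delta_v+o(1)$. Moreover, $|\tilde\delta_{vi}|\le C_0$ for all $i$ once $d$ is large, with $C_0$ independent of $\rho_1$ and $\rho_2$. Indeed, $|p_d'|\le C$ on $[-\frac12,\frac12]$, and eventually $|p_d'|\le2$ on the rest of any fixed compact subset of $(-1,1)$.

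**The derivative along an orbit.** Rescaling the neuron $v$ by $\mu$ has the same effect on the output as replacing its activation by $\mu^{-1}p_d(\mu z)$. By Theorem 2.1(a),
$$\lambda_v\,\partial_{\lambda_v}\mathcal L_d(\lambda\cdot\psi)=c_d\sum_{i}\tilde\delta_{vi}\,L'_{d+1}(\tilde z_{vi}).$$
The polynomial $L_{d+1}'$ is even. By (2) and (8), the right side equals
$$c_d\sqrt{2\nu/\pi}\,\Big[\delta_v(1-\lambda_v^2)^{-3/4}\sin\varphi(\lambda_v)+R_v+o(1)\Big],\qquad |R_v|\le NC_0(1-\rho_0^2)^{-3/4}.$$
Choose $\rho_1$ so close to $1$ that $c_0(1-\rho_1^2)^{-3/4}$ exceeds this bound on $|R_v|$ by at least one, and fix any $\rho_2\in(\rho_1,1)$.

For large $d$, at the points where $\sin\varphi(\lambda_v)=\pm1$, the sign of the derivative is then independent of all the other coordinates. It alternates from one such point to the next. Thus $[\rho_1,\rho_2]$ contains at least $c'd$ disjoint closed intervals such that $\partial_{\lambda_v}\mathcal L_d$ is negative at the left endpoint and positive at the right endpoint.

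**The minima.** Choose one such interval for each $v$, and minimize $\mathcal L_d$ over their product with $\Sigma_r$. At a minimizer, no $\lambda_v$ is an endpoint. Since $\mathcal L_d(\lambda\cdot\psi)\to\mathcal L(\psi)$ uniformly, the component $\psi$ tends to $\theta^*$, uniformly over the choices of intervals. For large $d$ the minimizer is therefore interior, and is a local minimum of $\mathcal L_d$. Different choices give different points, so there are at least $(c'd)^U$ of them. ∎

### A.4. Proof of Theorem 4.2

In this proof, constants depend only on the architecture and $N$.

Analytic functions $F_1,\dots,F_r$ on $\mathbb R^k$ form a *Pfaffian chain of degree $\alpha$* if each first partial derivative of $F_j$ is a polynomial of degree at most $\alpha$ in the coordinates and $F_1,\dots,F_j$. We use the following result.

**Khovanskii's theorem** ([16]; see also [22, Section 3]). Consider finitely many polynomials of degree at most $\beta$ in the coordinates and the functions of such a chain. The number of connected components of their common zero set is bounded in terms of $k,r,\alpha,\beta$ alone.

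We also need a version of Warren's counting argument [17]. A *coordinate flat* is obtained by fixing some, possibly none, of the coordinates.

**Lemma A.3.** Let $S\subset\mathbb R^q$ lie in the image of a locally Lipschitz map defined on $\mathbb R^D$. Suppose that its intersection with every coordinate flat has at most $C_0$ components. Cut each axis at no more than $s$ points, $s\ge1$, into points and open intervals. Then $S$ meets at most $12^qC_0s^D$ of the product cells.

*Proof.* Mark one point of $S$ in each cell that it meets. Every projection of $S$ onto $D+1$ coordinates has measure zero. After a small generic translation of the grid, no marked point lies on a grid hyperplane, and no grid flat of codimension greater than $D$ meets $S$. Each open box of the new grid contains at most $3^q$ marked points.

For each box containing a marked point, choose a closed face of least dimension that meets $S$, allowing the closed box itself. The set $S$ misses the relative boundary of this face. Its relative interior therefore contains a whole component of the intersection of $S$ with the flat spanned by the face. Each flat thus carries at most $C_0$ chosen faces.

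Each face belongs to at most $2^q$ boxes, and there are at most $2^qs^D$ grid flats of codimension at most $D$. The bound follows. ∎

**Step 1: Pieces of bounded complexity.** Cut $\mathbb R$ at $\pm1$ and at the zeros of $L=L_{d+1}$, which include $0$. Call these points *break points*. The break points and the open intervals of their complement are called *pieces*.

Parametrize an open piece $(z_-,z_+)$ by $t\in\mathbb R$, with $dz/dt=(z-z_-)(z_+-z)$. If an endpoint is infinite, omit its factor. Then
$$z,\qquad \frac1z,\qquad \frac1{1-z^2},\qquad R=\frac{L'}L,\qquad L,\qquad p_d$$
form a Pfaffian chain in $t$ whose degree is independent of $d$. Indeed, Legendre's equation and (4) give
$$\frac{dR}{dz}=-R^2+\frac{2zR-(d+1)(d+2)}{1-z^2},\qquad \frac{dL}{dz}=RL,\qquad \frac{dp_d}{dz}=\frac{p_d+c_dRL}z .$$

The *pattern* of $\theta$ lists the piece containing each $\tilde z_{vi}$. Fix the pattern of some initial layers. Introduce a variable $t_{vi}$ for each open piece in it, and treat $z$, $p_d$ and $p_d'$ as constants on the point pieces. The network recursion then identifies the parameters having this pattern, homeomorphically, with a Pfaffian zero set of bounded complexity. Khovanskii's theorem has two consequences.

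**(P1)** Each full pattern contains at most $C$ isolated real critical points. The equations $\nabla\mathcal L_d=0$ have bounded degree in $\theta$, $p_d(\tilde z_{vi})$ and $p_d'(\tilde z_{vi})$, and an isolated solution is a connected component.

**(P2)** Fix the pattern of the layers before $\ell$. The set of attainable vectors $(\tilde z^\ell(x_i))_{i\le N}$ satisfies the hypotheses of Lemma A.3, with bounded $C_0$ and with $D=D_\ell:=M_1+\dots+M_\ell$. It lies in a polynomial image of $\mathbb R^{D_\ell}$, and its intersection with a coordinate flat is a continuous image of a Pfaffian zero set of bounded complexity.

**Step 2: A local count.** Suppose that each $\tilde z_{vi}$ is confined to a prescribed interval containing at most $s$ break points, where $s\ge1$. Apply Lemma A.3 and (P2), cutting only at those break points. Each pattern of the layers before $\ell$ then has at most $Cs^{D_\ell}$ extensions to layer $\ell$ compatible with the prescribed intervals. Since $\sum_{\ell<n}D_\ell=E$, property (P1) gives
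$$\#\{\text{isolated real critical points so confined}\}\le Cs^E. \tag{9}$$

**Step 3: Covering the ReLU pre-activations.** The set $S=\{(z_{vi}(\theta))_{v,i}:\theta\in\mathbb R^M\}$ is a locally Lipschitz image of $\mathbb R^H$. The relation $f=\sigma(z)$ holds exactly when $f=\xi^2$, $f-z=\xi'^2$ and $\xi\xi'=0$ for some real $\xi,\xi'$. Each intersection of $S$ with a coordinate flat is therefore a projection of an algebraic set of bounded complexity, and has boundedly many components.

Put $\kappa=\sqrt\varepsilon+1/d$ and $T=\lceil1/\kappa\rceil$. Cut each axis at $\cos(j\pi/T)$, $0\le j\le T$. By Lemma A.3, $S$ meets at most $C\kappa^{-H}$ of the resulting cells.

Extend $\arccos$ continuously to $\mathbb R$, constant on each side of $[-1,1]$. The extension is Hölder continuous with exponent $\frac12$. Suppose that the ReLU pre-activations of $\theta$ lie in a given cell and that $\Delta(\theta)\le\varepsilon$. Then each $\tilde z_{vi}$ lies in an interval, determined by the cell, on which $\arccos$ varies by at most
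$$\pi/T+C\sqrt\varepsilon\le C\kappa.$$

By Bruns' inequalities [21, Theorem 6.21.2], the zeros of $L$ are $\cos\beta_j$ with $(j-\frac12)\pi/\nu\le\beta_j\le j\pi/\nu$, for $1\le j\le d+1$. Since $\kappa d\ge1$, each of our intervals contains at most $C\kappa d$ break points. Summing (9) over the cells gives
$$C\kappa^{-H}(\kappa d)^E=C\kappa^{E-H}d^E,$$
as required. ∎

**The activation $q_d$ of Remark 3.1.** We have $q_d'''=-(d-2)z\,q_d''/(1-z^2)$. On each of the three intervals cut out by $\pm1$, the functions $z,(1-z^2)^{-1},q_d'',q_d',q_d$ therefore form a Pfaffian chain of bounded degree. Steps 1 and 2 apply with $s=2$, and bound the number of all isolated real critical points independently of $d$.
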